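# Towards Exact Coverage of Performance Forecasts for Non-Stationary MDPs

Claude

*Autonomous unpublished manuscript*

## Abstract

Safe policy improvement in a changing environment requires a confidence interval for a policy's future performance. Chandak et al. (2020) proved that a wild bootstrap interval has the right coverage in the limit, but gave no rate. Classical rate calculations do not apply, because importance-weighted returns are often discrete and have a different distribution in each episode. We first find the leading term of this interval's coverage error. With $k$ episodes and a Fourier basis of order $d$, the worst-case error has exact order $d/k$, and that of a one-sided bound has exact order $\sqrt{d/k}$. We then construct, for every $m$, an asymptotically equivalent interval whose one-sided and two-sided errors are both $O((d/k)^m)$. The construction works for any basis, with the largest leverage in place of $d/k$. It needs neither continuous nor identically distributed returns.

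## 1 Introduction

A treatment or recommendation policy that works today may work poorly next month, so an update should be judged by its future performance. The SPIN algorithm of Chandak et al. [1] does this by regressing off-policy estimates on a basis of time. It deploys a new policy only if a wild bootstrap confidence bound supports the change. Their main theorem [1, Theorem 2] states that, for independent trajectories and a fixed Fourier basis, coverage tends to the nominal level. Any gap between actual and nominal coverage is risk that the user did not agree to. We therefore ask: *How large is this gap, and how small can it be made without asymptotically widening the interval?*

The usual tool for such questions is the Edgeworth expansion. For identically distributed data, Hall [2] and Withers [3] inverted it to obtain intervals of arbitrarily high accuracy. For regression, Kline and Santos [4] and Djogbenou et al. [5] expanded the wild bootstrap, and the latter identified skewness as the obstacle to an $o(1/k)$ error. These expansions have a fixed dimension and rely on Cramér's condition, which excludes discrete data. Mammen [6] studied the wild bootstrap in growing dimension. Albers et al. [7] and Karabulut and Lahiri [8] obtained low-order expansions in which well-spread weights replace Cramér's condition. A complementary line of work [9, 10] gives intervals of asymptotically Gaussian width whose coverage is at least nominal at every sample size.

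The sharpest coverage result we know for regression with non-identically distributed errors is due to Gafarov and Ura [11]. Their corrected critical value gives a two-sided error of $o(1/k)$. They allow clustered and unbounded errors, but fix the number of regressors, and their sufficient condition for the expansion requires bounded densities. That condition fails in every finite MDP with finitely many reward values.

**Contributions:** Let $h$ be the largest leverage of the regression, which is of order $d/k$ for Fourier bases.

- We replace the limit in [1, Theorem 2] by an explicit expansion with remainder $O(h^{3/2-\eta})$ (Theorem 1). It concerns the same interval, permits discrete returns, and lets $d$ grow at any rate $o(k)$.
- For any basis and any $m$, we give an interval with coverage error $O(h^m)$ in each tail (Theorem 2). Its endpoints differ from the bootstrap endpoints by a vanishing fraction of a standard error. It uses one auxiliary Gaussian draw, which Corollary 1 removes.

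**Limitations:** Like [1, Theorem 2], our results concern a fixed policy and independent trajectories. We also impose a lower bound on the variance, some form of which any such theorem needs. Our constants are not explicit, and they depend on $m$ and on the range of the importance weights. We report no experiments.

## 2 Notation

A non-stationary MDP is a random sequence of MDPs, one per episode. Episodes last at most $T$ steps, rewards lie in $[-R_{\max},R_{\max}]$, and $\gamma<1$ is the discount. In episode $i$, a behavior policy $\beta_i$ generates a trajectory $H_i$, and a policy $\pi$ would have expected return $\rho(\pi,i)$. After $k$ episodes, the target is $\rho:=\rho(\pi,k+\delta)$. The per-decision importance sampling estimates are
$$Y_i:=\sum_{t\ge0}\Big(\prod_{l=0}^t\frac{\pi(A_i^l|S_i^l)}{\beta_i(A_i^l|S_i^l)}\Big)\gamma^tR_i^t .$$

Let $\phi(i)$ be a row vector of basis functions, possibly depending on $k$, with $\phi(k+\delta)\neq0$. The matrix $\Phi$ with rows $\phi(1),\dots,\phi(k)$ has full column rank. Writing $|\cdot|$ for the Euclidean norm, define
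$$\Pi:=\Phi(\Phi^\top\Phi)^{-1}\Phi^\top,\quad h:=\max_i\Pi_{ii},\quad \tilde a:=\Phi(\Phi^\top\Phi)^{-1}\phi(k+\delta)^\top,\quad a:=\tilde a/|\tilde a|.$$
The forecast, residuals, standard error and studentized statistic are given by
$$\hat\rho:=\tilde a^\top Y,\quad e:=(I-\Pi)Y,\quad Q:=\sum_ia_i^2e_i^2,\quad \hat s:=|\tilde a|\sqrt Q,\quad \mathtt t:=\frac{\hat\rho-\rho}{\hat s}.$$

The wild bootstrap multiplies the residuals by independent uniform signs, $\xi^*:=e\odot\sigma^*$, and computes
$$\mathtt t^*:=a^\top\xi^*\Big/\Big(\sum_ia_i^2\big((I-\Pi)\xi^*\big)_i^2\Big)^{1/2}.$$
Ratios with denominator zero are set to zero. Let $\mathtt t^*_q$ be the $q$-quantile of $\mathtt t^*$ given the data. The interval of [1] is
$$\mathcal C^*:=[\hat\rho-\hat s\,\mathtt t^*_{1-\alpha/2},\ \hat\rho-\hat s\,\mathtt t^*_{\alpha/2}].$$
Finally, $\mathcal N$ is the standard normal distribution function and $z_q:=\mathcal N^{-1}(q)$.

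## 3 The Coverage Error Problem for Non-Stationary MDPs

This section states the goal and the assumptions, and then shows how far the wild bootstrap is from that goal.

**Problem Statement:** For a level $q\in(0,1)$, we want a bound that lies below $\rho$ with probability as close to $q$ as possible. The levels $1-\alpha/2$ and $\alpha/2$ then give the two ends of an interval. Our first two assumptions follow from the hypotheses of [1, Theorem 2].

**Assumption 1 (Smooth performance).** There is a vector $w$ with $\rho(\pi,i)=\phi(i)w$ for all $i\le k+\delta$.

**Assumption 2 (Support and independence).** The trajectories are independent, and every $\beta_i$ gives every action probability at least $c>0$.

The errors $\xi_i:=Y_i-\phi(i)w$ are then independent, mean-zero, and bounded by $b:=2R_{\max}c^{-T}/(1-\gamma)$. Put $v_i:=\mathbb E\xi_i^2$.

**Assumption 3 (Non-degeneracy).** $v:=\sum_ia_i^2v_i\ge v_0$ for a constant $v_0>0$.

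This assumption is not stated in [1], but it cannot simply be omitted. If the $Y_i$ are deterministic, then $\mathcal C^*=\{\rho\}$ and the coverage is one.

**Hardness of the Problem:** The Fourier basis of order $d\ge1$ is $\phi(i)=\psi(\omega i)$, where
$$\psi(x):=\big(1,\ \sqrt2\cos2\pi nx,\ \sqrt2\sin2\pi nx\big)_{1\le n\le d}.$$
Rescaling its coordinates does not change the interval. A time scale $\omega$ is needed because $\psi$ is constant on the integers. We call either of the following a *Fourier design*.

- **(F1) Normalized time.** Here $\omega=1/k'$ for an integer $k'\in[k,k+\delta]$, $\delta$ is fixed, and $d$ may vary with $k$.
- **(F2) Fixed frequency.** Here $d$ and $\omega$ are fixed, and every arc of length $\ell$ in $\mathbb R/\mathbb Z$ contains $k\ell+O(\log^2k)$ of the points $\omega,\dots,k\omega$. By Khintchine's discrepancy theorem, this holds for almost every $\omega$ [12, Chapter 2].

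In both cases $h\asymp d/k$ (Lemma 3). Throughout, constants may depend on $b$, $v_0$, the level, and the exponents $\eta,m$. For Fourier designs they may also depend on $\delta$ in (F1) and on $(d,\omega)$ in (F2). They depend on nothing else.

**Theorem 1 (Coverage error of the wild bootstrap).** *Let Assumptions 1–3 hold, and fix $q,\alpha\in(0,1)$ and $\eta\in(0,1/6]$.*

*(a) For any basis, $\Pr(\mathtt t\le\mathtt t^*_q)=q+O(h^{1/2-\eta})$ and $\Pr(\rho\in\mathcal C^*)=1-\alpha+O(h^{1/2-\eta})$.*

*(b) Suppose the design is Fourier and $v_i\ge v_0$ for all $i$. Let $\kappa:=v^{-3/2}\sum_ia_i^3\mathbb E\xi_i^3$, which is $O(\sqrt h)$. Then, with $z=z_q$,*
$$\Pr(\mathtt t\le\mathtt t^*_q)=q+\mathcal N'(z)\Big[\frac{\kappa}{6}(2z^2+1)-\frac{\kappa^2}{18}z(z^2-1)(z^2+3)\Big]+O(h^{3/2-\eta}).$$
*With $z=z_{1-\alpha/2}$,*
$$\Pr(\rho\in\mathcal C^*)=1-\alpha-\frac{\kappa^2}{9}z(z^2-1)(z^2+3)\mathcal N'(z)+O(h^{3/2-\eta}).$$

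Part (a) gives consistency whenever $h\to0$. By part (b), a nominal 95% interval covers with probability about $0.95-0.25\kappa^2$, and each tail is off by about $0.085|\kappa|$. Appendix B ends with an MDP in which $\kappa^2\ge3h/4$, so the orders $h$ and $\sqrt h$ are attained.

The polynomials in (b) are those of the classical theory [5, 11]. What is new is their validity for arbitrary bounded errors, uniformly in $d$ under (F1). The reason is that the forecast weights follow a curve that crosses zero. Near a crossing there are weights of many small sizes, and the corresponding episodes smooth out any lattice structure.

All proofs are in Appendices A–C.

## 4 Correcting the Critical Value

One could try to remove the error in Theorem 1 by estimating further Edgeworth coefficients. Those coefficients are built from the cumulants of $k$ different distributions, each of which is observed only once. We instead use an expansion whose coefficients are already functions of the residuals.

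**Smoothing:** We add $\lambda Z$ to $\mathtt t$, where $Z$ is an independent standard normal variable and $\lambda:=h^{1/2-\eta}$. A coverage probability then becomes the expectation of a smooth function of $\mathtt t$. Adding noise is an established remedy for lattice data [13].

**Reduction:** Consider the expectation of a residual-based coefficient times a smooth function of $\mathtt t$. Lemma 1 replaces that function by its Gaussian average, at the cost of smaller terms of a similar kind. The idea of iterating Stein's equation goes back to Barbour [14]. Here the iteration is arranged so that it never introduces a population moment and never loses a factor of the dimension.

**Cancellation:** Because the coefficients are observable, they can be cancelled exactly. We use the critical value
$$c_q:=z_q\sqrt{1+\lambda^2}+\Gamma_1+\dots+\Gamma_{M-1},\qquad M:=\lceil m/\eta\rceil. \tag{1}$$
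Each $\Gamma_r$ is a polynomial in $e$ and $Q^{-1/2}$ of size $h^{r/2}$, defined by recursion (17).

## 5 Confidence Intervals with Accuracy of Every Order

Define the bounds $\hat\rho_q:=\hat\rho-\hat s(c_q-\lambda Z)$ and the interval $\mathcal C:=[\hat\rho_{1-\alpha/2},\ \hat\rho_{\alpha/2}]$. They can be computed without knowing $b$ or $v_0$.

**Theorem 2 (Coverage to every order).** *Fix an integer $m\ge1$, levels $q,\alpha\in(0,1)$, and $\eta\in(0,1/6]$. Under Assumptions 1–3, for every $k$ and every basis,*
$$\big|\Pr(\hat\rho_q\le\rho)-q\big|\le Ch^m,\qquad \big|\Pr(\rho\in\mathcal C)-(1-\alpha)\big|\le Ch^m .$$
*Moreover, with probability at least $1-Ch^m$,*
$$\big|\hat\rho_q-(\hat\rho-\hat s\,\mathtt t^*_q)\big|\le h^{1/2-2\eta}\,\hat s .$$
*The constant $C$ depends only on $m,\eta,q,\alpha,b,v_0$.*

**Remark:** The safety test of [1] deploys a candidate when its lower bound exceeds the upper bound of the current safe policy. Suppose the candidate is independent of the test trajectories and both policies satisfy our assumptions. With the new bounds, a union bound shows that a worse policy is deployed with probability at most $\alpha+2Ch^m$.

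## 6 Implementation Details

For fixed $m$ and $\eta$, the polynomials in (1) have bounded degree. Thus $c_q$ can be computed with a number of arithmetic operations polynomial in $k$, although the exponent grows with $m$.

A user may prefer that the same data always give the same decision. In the spirit of Korn's data-randomized intervals [15], $Z$ can be extracted from a few episodes. Let $\ell:=\lceil\log^2(1/h)\rceil$, and set aside the set $J$ of the first $\ell(2\ell+1)$ episodes. Assign them multipliers $s_i$, using each of $2^{-\ell},2^{-\ell+1},\dots,2^\ell$ exactly $\ell$ times. Let $U$ be the fractional part of $\sum_{i\in J}s_iY_i$. Compute $\hat\rho_q$ from the remaining episodes with $Z:=\mathcal N^{-1}(U)$, taking $Z=0$ if $U=0$.

**Corollary 1 (No auxiliary randomness).** *Suppose also that $v_i\ge v_0$ for all $i$. For $h$ below a constant, this deterministic procedure satisfies both coverage bounds of Theorem 2. As $h\to0$, its endpoints differ from those of $\mathcal C^*$ by $o_P(\hat s)$.*

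## 7 Conclusion

We identified the leading coverage error of the wild bootstrap interval for future performance, and showed that a small shift of its endpoints reduces the error to any prescribed power of the leverage. Discrete rewards, differing behavior policies and growing bases therefore place no polynomial limit on the attainable accuracy.

## 8 Broader Impact

**Note to a wider audience:** These guarantees require a correct trend model. Large importance weights can make the constants large, so a better rate need not give better coverage on a small data set.

**Future research directions:** Explicit constants would make the bounds easier to use. The dependence that arises when test data are reused across policy updates also remains to be handled.

---

# Supplementary Material

## A Notation and Preliminaries

### A.1 Conventions

Put $\varepsilon:=\sqrt h$, $\zeta:=2\eta\le1/3$ and $L:=\log^2(1/\varepsilon)$. By enlarging constants, we may assume that $\varepsilon$ is small. A quantity is *negligible* if it is $O(\varepsilon^m)$ for every $m$, and an event is negligible if its probability is. We write $\|\cdot\|_p$ for the $L^p$ norm, and constants may depend on $p$. If $\|X\|_p=O(\varepsilon^s)$ for all $p$, then $\{|X|>\varepsilon^{s'}\}$ is negligible for each $s'<s$, by Markov's inequality.

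In the lemmas, $\xi$ is *any* vector of independent mean-zero variables with $|\xi_i|\le b$ and $v\ge v_0$. This lets us apply them to the bootstrap as well. Set
$$u:=\Pi\xi,\quad e=\xi-u,\quad S:=a^\top\xi,\quad Q_0:=\sum_ia_i^2\xi_i^2,\quad \mathtt t=S/\sqrt Q .$$
Since $\Pi$ is an orthogonal projection and $a=\Pi a$,
$$|\Pi_{i\cdot}|\le\varepsilon,\qquad|\Pi_{ij}|\le\varepsilon^2,\qquad|a_i|\le\varepsilon. \tag{2}$$

We use two standard moment bounds [16].

- *Bounded differences:* if changing $\xi_i$ changes $F(\xi)$ by at most $c_i$, then $\|F-\mathbb EF\|_p\le C(\sum_ic_i^2)^{1/2}$.
- *Hanson–Wright:* $\|\xi^\top B\xi-\mathbb E\,\xi^\top B\xi\|_p\le C\|B\|_F$ for any matrix $B$.

The first bound, together with $Q-Q_0=\sum_ia_i^2(u_i^2-2\xi_iu_i)$, gives
$$\|S\|_p+\|e_i\|_p\le C,\qquad\|u_i\|_p+\|Q_0-v\|_p+\|Q-v\|_p\le C\varepsilon. \tag{3}$$
Fix a smooth $\chi:\mathbb R\to[0,1]$ that equals $0$ below $v_0/4$ and $1$ above $v_0/2$. By (3), the event $\{Q\le v_0/2\}$ is negligible.

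### A.2 The reduction

**Functions.** Write $\langle g\rangle:=\int g\,d\mathcal N$, and let $\Lambda\in[1,\varepsilon^{-1+\zeta}]$. We say $g\in\mathcal G_r$ if
$$|g^{(n)}(x)|\le C_n\Lambda^{r+n}(1+|x|)^{C_n}\qquad\text{for all }n\ge0.$$
Define $\mathcal Ug(x):=\mathcal N'(x)^{-1}\int_{-\infty}^x(g-\langle g\rangle)\,d\mathcal N$. It solves Stein's equation
$$g=\langle g\rangle+(\mathcal Ug)'-x\,\mathcal Ug. \tag{4}$$

If $g\in\mathcal G_r$, then $xg\in\mathcal G_r$ and $g'\in\mathcal G_{r+1}$. Moreover, *both* $\mathcal Ug$ and $(\mathcal Ug)'$ lie in $\mathcal G_r$. To see this, bound $\mathcal Ug$ from its definition, integrating over $[x,\infty)$ instead when $x>0$. Then use (4) and, for $n\ge1$,
$$(\mathcal Ug)^{(n+1)}=x(\mathcal Ug)^{(n)}+n(\mathcal Ug)^{(n-1)}+g^{(n)}.$$

Fix $f\in\mathcal G_0$. Call $g$ *derived from $f$* if it arises from $f$ by boundedly many differentiations, multiplications by $x$, and applications of $\mathcal U$. In that case
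$$\langle g\rangle=\langle fH\rangle\ \text{ for a polynomial $H$ determined by the sequence of operations.} \tag{5}$$
This follows by induction from two integration-by-parts identities, valid for all polynomials $H$:
$$\langle g'H\rangle=\langle g(xH-H')\rangle,\qquad\langle(\mathcal Ug)H'\rangle=-\langle g(H-\langle H\rangle)\rangle.$$
In particular, $\langle g\rangle=O(1)$ however large $\Lambda$ is.

**Terms.** For a polynomial $P$ in the $2k$ formal variables $(e,u)$, let $[P]$ be the sum of the absolute values of its coefficients. This norm is submultiplicative, and $[Q]=1$. If $P$ has bounded degree, then (3) and Hölder's inequality give $\|P(e,u)\|_p\le C[P]$.

A *term of order $r$* is an expression
$$G=\chi(Q)\,Q^{-n/2}P(e,u)\,g(\mathtt t),$$
where $n$ and $\deg P$ are bounded, $[P]\le C\varepsilon^r$, and $g\in\mathcal G_r$ is derived from $f$. It satisfies
$$\mathbb E|G|\le C(\varepsilon\Lambda)^r\le C\varepsilon^{\zeta r}.$$
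Its *leading part* is $\bar G:=\langle g\rangle Q^{-n/2}P(e,0)$, which depends on the data only through the residuals.

**Lemma 1 (Reduction).** *For each term $G$ of order $r$ and each $m$, there are boundedly many terms $G_l$, each of order at least $r+1$, such that*
$$\mathbb EG=\mathbb E[\chi(Q)\bar G]+\sum_l\mathbb EG_l+O(\varepsilon^m).$$
*The exponents, polynomials and operation sequences of the $G_l$ are determined by those of $G$ and by $(a,\Pi,m,\zeta)$.*

*Proof.* **Step 1: deleting one episode.** Let $y\in\mathbb R^k$ satisfy $|y|\le\theta\le1$ and $\max_j|y_j|\le\theta\varepsilon$. Write $\partial_j:=\partial/\partial\xi_j$. Setting $\xi_j=0$ in $G$ gives a variable independent of $\xi_j$, whose product with $\xi_j$ has mean zero. Taylor expansion of this variable about $\xi$ yields
$$\mathbb E[(y^\top\xi)G]=\sum_{s=1}^{N-1}\frac{(-1)^{s+1}}{s!}\,\mathbb E\sum_jy_j(e_j+u_j)^{s+1}\partial_j^sG+\mathrm{Rem}. \tag{6}$$

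We have $\partial_je_l=\mathbf 1\{l=j\}-\Pi_{lj}$ and $\partial_ju_l=\Pi_{lj}$. By (2) and Cauchy–Schwarz, $\sum_j|y_j|(\mathbf 1\{l=j\}+|\Pi_{lj}|)\le2\theta\varepsilon$. Hence, for every $P$ of bounded degree,
$$[\partial_jP]\le C[P],\qquad\sum_j|y_j|[\partial_jP]\le C\theta\varepsilon[P],\qquad[\partial_jQ]\le4\varepsilon^2. \tag{7}$$

Write $G=P\cdot F(S,Q)$. By the chain rule, $\partial_j^sG$ is a linear combination, with coefficients independent of $j$, of the summands
$$\underbrace{a_j^{s_1}(\partial_jQ)^{s_2}(\partial_j^2Q)^{s_3}(\partial_j^{s_4}P)}_{=:\tilde P_j}\ \partial_S^{s_1}\partial_Q^{s_2+s_3}F,\qquad s_1+s_2+2s_3+s_4=s.$$
Put $\nu:=s_1+s_2+s_3$, and call a summand *pure* if $s_1=s$. Then
$$\sum_j|y_j|[\tilde P_j]\le C\theta[P]\cdot\begin{cases}\varepsilon^{s-1}&\text{for a pure summand},\\ \varepsilon^{\max(\nu,1)}&\text{otherwise.}\end{cases} \tag{8}$$
The first case uses $\sum_j|y_ja_j|\le\theta$. In the second case, sum one differentiated factor against $|y_j|$ using (7), and bound each remaining factor $a_j$, $\partial_jQ$ or $\partial_j^2Q$ by $C\varepsilon$.

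The derivative of $F$ is a linear combination of functions $\chi^{(l)}(Q)Q^{-n'/2}\mathtt t^{l'}g^{(\nu')}(\mathtt t)$ with $\nu'\le\nu$. Those with $l\ge1$ vanish unless $Q\le v_0/2$. By (8) and Cauchy–Schwarz, they contribute $[P]$ times a negligible amount.

The integral form of the remainder has the same structure with $s=N$. It is evaluated with $\xi_j$ multiplied by a number in $[0,1]$, which preserves the moment bounds for $S,e,u$. Its nonzero summands have $s_4\le\deg P$, and hence $\nu\ge(N-\deg P)/2$. By (8),
$$|\mathrm{Rem}|\le C[P]\Lambda^r\varepsilon^{\zeta(N-\deg P)/2-1}.$$
Choose $N$ so that the last exponent is at least $m$.

It suffices to treat the polynomials $P-P(e,0)$ and $P(e,0)$ separately.

**Step 2: every monomial of $P$ contains some $u_i$.** Here $\bar G=0$. Write $P=\sum_iu_iP_i$ with $\sum_i[P_i]=[P]$. Apply Step 1 with $P_i$ in place of $P$, with $y=\Pi_{i\cdot}$ and $\theta=\varepsilon$, and sum over $i$. In both cases of (8), the resulting polynomial has norm $O(\varepsilon^{r+\max(\nu,1)})$. The accompanying function of $\mathtt t$ lies in $\mathcal G_{r+\nu}$. So each resulting term has order $r+\max(\nu,1)\ge r+1$.

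**Step 3: $P$ depends only on $e$.** Put $g_1:=\mathcal Ug$. By (4),
$$G=\chi(Q)\bar G+\chi(Q)Q^{-n/2}Pg_1'(\mathtt t)-S\cdot\chi(Q)Q^{-(n+1)/2}Pg_1(\mathtt t). \tag{9}$$
Apply Step 1 to the last product, with $y=a$ and $\theta=1$. The pure summand with $s=1$ is
$$\chi(Q)Q^{-(n+2)/2}Pg_1'(\mathtt t)\Big(Q+\sum_ja_j^2(2e_ju_j+u_j^2)\Big).$$
Its first part cancels the middle term of (9). Since $g_1'\in\mathcal G_r$, its second part is a term of order $r$ to which Step 2 applies.

A pure summand with $s\ge2$ has polynomial norm $O(\varepsilon^{r+s-1})$ and function $g_1^{(s)}\in\mathcal G_{r+s-1}$, so it has order $r+s-1$. Every other summand has order $r+\max(\nu,1)$. None of these algebraic steps used $f$, $\Lambda$, the choice of $\chi$, or the law of $\xi$. ∎

**Lemma 2 (Expansion for smooth functions).** *There is a deterministic polynomial $H$, of bounded degree, with coefficients $O(\varepsilon)$ and $\langle H\rangle=0$, such that for all $f\in\mathcal G_0$,*
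$$\mathbb E[\chi(Q)f(\mathtt t)]=\langle f(1+H)\rangle+O(\varepsilon^4). \tag{10}$$
*Moreover, $\sup_x|\Pr(\mathtt t\le x)-\mathcal N(x)|=O(\varepsilon^{1-\zeta})$.*

*Proof.* Start from the term $\chi(Q)f(\mathtt t)$ of order zero. Apply Lemma 1 repeatedly, until all remaining terms have order at least $4/\zeta$. The first leading part is $\langle f\rangle$. By (5), the expectations of the other leading parts add up to $\langle fH\rangle$, where $H$ does not depend on $f$ and has coefficients $O(\varepsilon)$. All these other parts are derived from $\mathcal Uf$. Since $\mathcal U1=0$, we get $\langle H\rangle=0$.

Let $\Psi(x):=\int_{-\infty}^x(1+H)\,d\mathcal N$ and $\tilde{\mathtt t}:=\mathtt t\,\mathbf 1\{Q\ge v_0/2\}$. Esseen's smoothing inequality [17, XVI.3] gives, for any $\bar\tau>0$,
$$\sup_x|\Pr(\tilde{\mathtt t}\le x)-\Psi(x)|\le C\int_{-\bar\tau}^{\bar\tau}\frac{|\mathbb Ee^{\mathrm i\tau\tilde{\mathtt t}}-\langle e^{\mathrm i\tau x}(1+H)\rangle|}{|\tau|}\,d\tau+\frac C{\bar\tau}. \tag{11}$$
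For $|\tau|\le\tau_0:=\varepsilon^{-1+\zeta}$, apply (10) to the real and imaginary parts of $(e^{\mathrm i\tau x}-1)/\tau$, with $\Lambda=\tau_0$. This shows that the integrand is $O(\varepsilon^4)$ on that range. Now take $\bar\tau=\tau_0$, and note that $\Psi-\mathcal N=O(\varepsilon)$. ∎

## B Hardness Results

### B.1 Fourier weights smooth the statistic

**Lemma 3 (Small weights).** *For a Fourier design, $h\asymp d/k$. There is a constant $K$ such that, for $0<\theta\le\varepsilon/K$,*
$$\#\{i:\theta/2\le a_i\le\theta\}\ge\frac{\theta}{K\varepsilon^3}-KL.$$

*Proof.* Put $D:=2d+1=|\psi(x)|^2$ and $\Sigma:=\Phi^\top\Phi/k$. Since $\operatorname{tr}\Pi=D$, we have $D/k\le h\le1$, so we may assume that $D/k$ is small.

In (F1), discrete orthogonality gives $\sum_{i\le k'}\phi(i)^\top\phi(i)=k'I$. Thus $\|\Sigma-I\|\le\delta(D+1)/k$ in operator norm. In (F2), equidistribution gives $\Sigma\to I$. In both cases we may assume $\|\Sigma^{-1}-I\|\le0.1$, so $h\le1.1D/k$. In both cases, too, an arc of length $\ell$ contains at least $k\ell-CL$ of the points $\omega i$ with $i\le k$.

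Let $x_*:=\omega(k+\delta)$ and $F(x):=\psi(x)\Sigma^{-1}\psi(x_*)^\top/D$. The sum $\sum_iF(\omega i)^2$ lies between $0.9k/D$ and $1.1k/D$. Hence $a_i=\varepsilon'F(\omega i)$ for some $\varepsilon'\asymp\varepsilon$.

The function $F(x_*+y)$ is within $0.1$ of $\sin(D\pi y)/(D\sin\pi y)$. This kernel equals $1$ at $y=0$ and is at most $-2/(3\pi)$ at $y=3/(2D)$. So $F$ takes every value in $[0,0.9]$. Bernstein's inequality for trigonometric polynomials gives $|F'|\le2\pi d\sup|F|\le4D$.

Therefore, if $\theta\le0.9\varepsilon'$, then $\theta/2\le\varepsilon'F\le\theta$ on some arc of length at least $\theta/(8D\varepsilon')$. Counting the points in that arc proves the claim. ∎

Let $\tau_1:=\varepsilon^{-3+\zeta}$. For each integer $j$ with $\tau_0/2\le2^j\le\tau_1$, put
$$\theta_j:=\min(\varepsilon/K,\ 2^{-j}/L),\qquad n_j:=\lceil L(2^j\theta_j)^{-2}\rceil\ge L^3.$$
If $\theta_j=\varepsilon/K$, then $2^j\le K/\varepsilon$ and $n_j\le CL\varepsilon^{-2\zeta}$. Otherwise, $\theta_j\ge\varepsilon^{3-\zeta}/L$ and $n_j=\lceil L^3\rceil$. In either case, Lemma 3 provides a deterministic set $I_j$ of $n_j$ indices with $\theta_j/2\le a_i\le\theta_j$. Since $\zeta\le1/3$, in either case we also have
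$$n_j\le1/\varepsilon,\qquad2^jn_j(\theta_j^2+\varepsilon^3)\le CL^3\varepsilon^\zeta. \tag{12}$$
The next two lemmas assume only that
$$\sum_{i\in I_j}v_i\ge v_0n_j\quad\text{for every such }j. \tag{13}$$

Let $A:=\operatorname{diag}(a_i^2)$ and $B:=\Pi A\Pi-\Pi A-A\Pi$, so that $Q=Q_0+\xi^\top B\xi$. Applying (2) to each of the three matrices gives
$$|B_{il}|\le3\varepsilon^4,\quad|B_{i\cdot}|\le3\varepsilon^3,\quad\|B\|_F\le3\varepsilon^2,\quad\sum_i|B_{ii}|\le3\varepsilon^2. \tag{14}$$
For the last two bounds, use $\|A\Pi\|_F^2=\sum_ia_i^4\Pi_{ii}$ and $\operatorname{tr}(\Pi A\Pi)=\sum_ia_i^2\Pi_{ii}$.

**Lemma 4 (High frequencies).** *For a Fourier design satisfying (13), $\mathbb Ee^{\mathrm i\tau\mathtt t}$ is negligible, uniformly over $\tau_0\le|\tau|\le\tau_1$.*

*Proof.* Choose $j$ with $2^j\le|\tau|<2^{j+1}$. Let $\xi^\circ$ be $\xi$ with its coordinates in $I_j$ set to zero, and let $Q^\circ$ be the corresponding value of $Q$. Then
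$$\Delta:=Q-Q^\circ=\sum_{i\in I_j}a_i^2\xi_i^2+2\sum_{i\in I_j}\xi_i(B\xi^\circ)_i+\sum_{i,l\in I_j}B_{il}\xi_i\xi_l .$$
By (12) and (14), $\|\tau\Delta\|_p\le CL^3\varepsilon^\zeta$. So the event $E:=\{v_0/2\le Q^\circ\le2b^2\}$, which depends only on $\xi^\circ$, has negligible complement.

On $E\cap\{Q\ge v_0/2\}$, expand $x\mapsto\exp(\mathrm i\tau Sx^{-1/2})$ about $Q^\circ$ to obtain
$$e^{\mathrm i\tau\mathtt t}=V\,e^{\mathrm i\tau S/\sqrt{Q^\circ}}+O\big((1+|\tau S|)^N|\Delta|^N\big).$$
Here $V$ is a fixed polynomial in $\tau S$, $\Delta$ and $(Q^\circ)^{-1/2}$. The error has expectation $O((L^3\varepsilon^\zeta)^N)$. Since $\|V\mathbf 1_E\|_2\le\varepsilon^{-C}$, the restriction $Q\ge v_0/2$ can be dropped from the main term at negligible cost.

Now condition on $\xi^\circ$, assuming that $E$ holds. Then $V$ is a polynomial of degree at most $3N$ in $(\xi_i)_{i\in I_j}$. The sum of its absolute coefficients has expectation at most $\varepsilon^{-C}$ on $E$. For a given monomial, each coordinate absent from it contributes a factor $\mathbb Ee^{\mathrm is\xi_i}$, where $s=\tau a_i/\sqrt{Q^\circ}$ and $|s|b\le C/L\le1$. Whenever $|s|b\le1$, Taylor's formula gives
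$$|\mathbb Ee^{\mathrm is\xi_i}|\le1-\tfrac12s^2v_i+\tfrac16|s|^3bv_i\le e^{-s^2v_i/3}. \tag{15}$$
Here $s^2\ge(2^j\theta_j)^2/(8b^2)$. By (13), the absent coordinates have total variance at least $v_0n_j-3Nb^2\ge v_0n_j/2$. Their factors therefore multiply to at most $e^{-L/C}$.

The main term is thus at most $\varepsilon^{-C}e^{-L/C}$, which is negligible. Since $N$ is arbitrary, the lemma follows. ∎

### B.2 The first two corrections

Define
$$\mu_1:=\frac1v\sum_iB_{ii}v_i,\qquad\mu_2:=\frac1{v^2}\sum_{i\ne l}B_{il}a_ia_lv_iv_l,\qquad\mu_4:=\frac1{v^2}\sum_ia_i^4\mathbb E\xi_i^4 .$$
All three are $O(\varepsilon^2)$, by (14) and the bound $\sum_{i,l}|B_{il}a_ia_l|\le\|B\|_F$. Put
$$\mu(x):=\tfrac12\mu_1x+\tfrac12\mu_2(x^3-x)+\tfrac1{12}\mu_4(x^3-3x).$$

**Lemma 5 (Two-term expansion).** *For a Fourier design satisfying (13), uniformly in $x$,*
$$\Pr(\mathtt t\le x)=\mathcal N(x)+\mathcal N'(x)\Big[\mu(x)+\frac\kappa6(2x^2+1)-\frac{\kappa^2}{18}x(x^2-1)(x^2+3)\Big]+O(\varepsilon^{3-\zeta}).$$

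*Proof.* Take $\bar\tau=\tau_1$ in (11). On $\tau_0\le|\tau|\le\tau_1$, the first transform is negligible by Lemma 4, and the second is a polynomial times $e^{-\tau^2/2}$. Hence $\Pr(\mathtt t\le x)=\Psi(x)+O(\varepsilon^{3-\zeta})$.

In terms of the Hermite polynomials $\mathrm{He}_n$,
$$\Psi=\mathcal N-\mathcal N'\sum_{n\ge1}\frac{\langle H\,\mathrm{He}_n\rangle}{n!}\mathrm{He}_{n-1}.$$
By (10), it remains to compute $\mathbb E[\chi(Q)\mathrm{He}_n(\mathtt t)]$ for boundedly many $n$. We write $\approx$ for equality up to $O(\varepsilon^3)$.

**Step 1: $Q_0$ in place of $Q$.** Let
$$x_i:=a_i\xi_i/\sqrt{Q_0},\quad W:=\sum_ix_i,\quad X_r:=\sum_ix_i^r,\quad\bar{\mathbb E}[\,\cdot\,]:=\mathbb E[\chi(Q_0)\,\cdot\,].$$
On the support of the cutoff, $|x_i|\le C\varepsilon$ and $X_2=1$. Setting $\xi_i=0$ changes $Q_0$, $W$ and $X_3$ into
$$Q_0(1-x_i^2),\qquad\frac{W-x_i}{(1-x_i^2)^{1/2}},\qquad\frac{X_3-x_i^3}{(1-x_i^2)^{3/2}}.$$

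For a polynomial $g$, make this change in $\chi(Q_0)Q_0^{-1/2}g(W)$ and in $\chi(Q_0)Q_0^{-1/2}X_3g(W)$. After multiplication by $a_i\xi_i$, both have mean zero. The cutoff changes by $O(a_i^2)$, and only when $Q_0\le3v_0/4$, so its change has a negligible total effect. Expanding in $x_i$ and summing over $i$ gives, with all functions evaluated at $W$,
$$\begin{aligned}\bar{\mathbb E}[g'-Wg]&\approx\tfrac12\bar{\mathbb E}[X_3(g+Wg'+g'')]-\bar{\mathbb E}[X_4(g'+\tfrac12Wg''+\tfrac16g''')],\\ \bar{\mathbb E}[X_3(g'-Wg)]&\approx\bar{\mathbb E}[X_3^2(2g+\tfrac12Wg'+\tfrac12g'')]-\bar{\mathbb E}[X_4g].\end{aligned} \tag{16}$$

Take $g=\mathrm{He}_{n-1}$, so that $g'-xg=-\mathrm{He}_n$. The first line shows that the $\bar{\mathbb E}$-moments of $W$ are Gaussian up to $O(\varepsilon)$. By (3), so are the moments of $S/\sqrt v$.

On the support of the cutoff, $X_3^2-\kappa^2$ and $X_4-\mu_4$ are $O(\varepsilon^3)$ in $L^2$, by bounded differences. We also have $\bar{\mathbb E}X_3\approx\kappa$. Indeed, $\sum_ia_i^3\xi_i^3$ has mean $O(\varepsilon)$ and standard deviation $O(\varepsilon^2)$, while $\chi(Q_0)Q_0^{-3/2}$ has mean $v^{-3/2}+O(\varepsilon^2)$ and standard deviation $O(\varepsilon)$.

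Put $y_n:=\bar{\mathbb E}[X_3\mathrm{He}_n(W)]$. We have just seen that $y_0\approx\kappa$. The second line of (16) gives $y_1\approx\mu_4-2\kappa^2$, $y_3\approx-2\kappa^2$, and $y_n\approx0$ for all other $n\ge1$. The first line becomes
$$\bar{\mathbb E}\,\mathrm{He}_n(W)\approx-\tfrac n2y_{n-1}-(n-1)(n-2)y_{n-3}+\mu_4\big(\mathbf 1\{n=2\}+4\cdot\mathbf 1\{n=4\}\big).$$
For $n=1,\dots,6$, these values are
$$-\kappa/2,\quad2\kappa^2,\quad-2\kappa,\quad16\kappa^2-2\mu_4,\quad0,\quad40\kappa^2,$$
and they are zero for larger $n$.

**Step 2: the effect of the residuals.** By (14) and Hanson–Wright, $\|\xi^\top B\xi\|_p=O(\varepsilon^2)$. Put $g(x):=x\,\mathrm{He}_n'(x)$. Taylor's formula and (3) give
$$\mathbb E[\chi(Q)\mathrm{He}_n(\mathtt t)]\approx\bar{\mathbb E}\,\mathrm{He}_n(W)-\frac1{2v}\mathbb E\big[\xi^\top B\xi\;g(S/\sqrt v)\big].$$
Deleting $\xi_i$ from $S$ shows that $\mathbb E[\xi_i^2g(S/\sqrt v)]=v_i\langle g\rangle+O(\varepsilon)$. For $i\ne l$, only the mixed difference of $g$ in $\xi_i$ and $\xi_l$ contributes, so
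$$\mathbb E[\xi_i\xi_lg(S/\sqrt v)]=a_ia_l\big(v_iv_l\langle g''\rangle/v+O(\varepsilon)\big).$$
The correction is therefore $\approx-\frac12(\mu_1\langle g\rangle+\mu_2\langle g''\rangle)$. This equals $-\mu_1-2\mu_2$ for $n=2$, equals $-12\mu_2$ for $n=4$, and is zero otherwise. Substituting the resulting moments into $\Psi$ proves the lemma. ∎

### B.3 Proof of Theorem 1

**Clipped bootstrap.** Let $\bar e_i$ be $e_i$ clipped to $[-2b,2b]$, and let $\bar{\mathtt t}$ be the bootstrap statistic computed from $\bar e\odot\sigma^*$. Given the data, this noise vector has independent symmetric entries, bounded by $2b$, with variances $\bar e_i^2$. Its value of $\kappa$ is zero.

Since $|\bar e_i-\xi_i|\le|u_i|$, (3) gives $\|\sum_ia_i^2\bar e_i^2-v\|_p=O(\varepsilon)$. In case (b), Hoeffding's inequality shows that the average of $\xi_i^2$ over $I_j$ is at least $3v_0/4$, except with probability $e^{-L^3/C}$. The average of $\bar e_i^2$ differs from it by $O(\varepsilon)$ in every $L^p$, and there are $O(\log(1/\varepsilon))$ sets $I_j$. Thus, outside a negligible event, Lemma 2 applies conditionally to $\bar{\mathtt t}$ with constants $(2b,v_0/2)$. In case (b), so does Lemma 5.

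**Bootstrap coefficients.** The bootstrap versions of $\mu_1,\mu_2,\mu_4$ have numerators
$$\sum_iB_{ii}\bar e_i^2,\qquad\sum_{i\ne l}B_{il}a_ia_l\bar e_i^2\bar e_l^2,\qquad\sum_ia_i^4\bar e_i^4 .$$
In each, the absolute coefficients sum to $O(\varepsilon^2)$, so replacing $\bar e$ by $\xi$ costs $O(\varepsilon^3)$ in $L^p$. The resulting sums are unbiased for the numerators of $\mu_1,\mu_2,\mu_4$. Their bounded differences are $C|B_{ii}|$, $C\varepsilon|B_{i\cdot}|$ and $Ca_i^4$. By (2) and (14), the squares of these sum to $O(\varepsilon^6)$. Hence the bootstrap coefficients are within $O(\varepsilon^{3-\zeta})$ of $\mu_1,\mu_2,\mu_4$, outside a negligible event.

**Removing the clipping.** Because $|e_i-\bar e_i|\le|u_i|\mathbf 1\{|u_i|>b\}$, the quantity $\max_i\mathbb E(e_i-\bar e_i)^2$ is negligible. The entries of $(e-\bar e)\odot\sigma^*$ are uncorrelated, and $a$ and the rows of $I-\Pi$ have norm at most one. So the numerators of $\mathtt t^*$ and $\bar{\mathtt t}$ differ negligibly in $L^2$, and so do their denominators.

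Outside a negligible event, $\bar{\mathtt t}$ has denominator at least $\sqrt{v_0}/2$ and numerator at most $1/\varepsilon$ in absolute value. Therefore $\{|\mathtt t^*-\bar{\mathtt t}|>\varepsilon^3\}$ is negligible. By Markov's inequality, its conditional probability is at most $\varepsilon^3$ outside a negligible set of data.

**Quantiles.** We have shown that, outside a negligible event and uniformly in $x$,
$$\Pr(\mathtt t^*\le x\mid Y)=\begin{cases}\mathcal N(x)+O(\varepsilon^{1-\zeta})&\text{in (a)},\\ \mathcal N(x)+\mathcal N'(x)\mu(x)+O(\varepsilon^{3-\zeta})&\text{in (b)}.\end{cases}$$
Thus $\mathtt t^*_q=z_q+O(\varepsilon^{1-\zeta})$ in (a), and $\mathtt t^*_q=z_q-\mu(z_q)+O(\varepsilon^{3-\zeta})$ in (b).

In each case, $\mathtt t_q^*$ lies between two deterministic numbers. Evaluating Lemma 2 or Lemma 5 at those numbers gives the one-sided claims, and in (b) the term $\mu(z_q)$ cancels. The same argument applies to $\Pr(\mathtt t<\mathtt t_q^*)$. Subtracting the formulas for $q=1-\alpha/2$ and $q=\alpha/2$ gives the two-sided claims. ∎

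**Tightness of the bound:** Consider one-step episodes with $\beta_i=\pi$ and independent Bernoulli$(1/4)$ rewards, which have skewness $2/\sqrt3$. Use (F1) with $k'=k>3d$. Then $h=D/k$ and
$$a_j=(kD)^{-1/2}\sum_{|n|\le d}e^{2\pi\mathrm in(j-\delta)/k}.$$
Exactly $(3D^2+1)/4$ triples of integers in $[-d,d]$ sum to zero. Hence
$$\kappa=\frac2{\sqrt3}\cdot\frac{3D^2+1}{4D^2}\sqrt h\ \ge\ \frac{\sqrt3}2\sqrt h .$$
As $d/k\to0$, the one-sided error has exact order $\sqrt{d/k}$. Whenever $z_{1-\alpha/2}>1$, the interval undercovers by an amount of exact order $d/k$.

## C Uncertainty Estimation

### C.1 Proof of Theorem 2

Take $\Lambda=1/\lambda=\varepsilon^{-1+\zeta}$ and
$$f(x):=\mathcal N\Big(\frac{z_q\sqrt{1+\lambda^2}-x}{\lambda}\Big)\in\mathcal G_0 .$$
Then $\langle f\rangle=q$, and $\langle f'\rangle=-\mathcal N'(z_q)/\sqrt{1+\lambda^2}$ is bounded away from zero.

A *residual form of order $r$* is a sum of boundedly many expressions $Q^{-n/2}P(e)$, where $n$ and $\deg P$ are bounded and $[P]=O(\varepsilon^r)$. By (5), the leading part of a term of order $r$ is such a form.

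Let $\Gamma=\Gamma_1+\dots+\Gamma_{M-1}$, where $\Gamma_r$ is a residual form of order $r$ to be chosen. Note that $(\varepsilon\Lambda)^M\le h^m$. Integrating over $Z$, inserting the cutoff, and applying Taylor's formula gives
$$\Pr(\mathtt t+\lambda Z\le c_q)=\mathbb Ef(\mathtt t-\Gamma)=\sum_{n=0}^{M-1}\frac{(-1)^n}{n!}\mathbb E\big[\chi(Q)\Gamma^nf^{(n)}(\mathtt t)\big]+O(h^m).$$

Expand each power $\Gamma^n$. Since $f^{(n)}\in\mathcal G_n$ and $r_1+\dots+r_n\ge n$, the product $\chi(Q)\Gamma_{r_1}\cdots\Gamma_{r_n}f^{(n)}(\mathtt t)$ is a sum of terms of order $r_1+\dots+r_n$.

Apply Lemma 1, with accuracy $\varepsilon^{2m}$, to every term of order below $M$. Do the same to every new term of order below $M$, and continue. The order increases each time, so this stops after boundedly many steps. The terms of order at least $M$ contribute $O(h^m)$. Therefore
$$\Pr(\mathtt t+\lambda Z\le c_q)=q+\sum_{r=1}^{M-1}\mathbb E[\chi(Q)R_r]+O(h^m),$$
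where $R_r$ is the sum of the leading parts of all the terms of order $r$ that were encountered.

A term that originates from a product containing $\Gamma_s$ has order at least $s$. Equality holds only for the terms of $-\chi(Q)\Gamma_sf'(\mathtt t)$ itself. Consequently,
$$R_r=-\langle f'\rangle\Gamma_r+R_r',$$
where $R_r'$ is a residual form of order $r$ determined by $\Gamma_1,\dots,\Gamma_{r-1}$. Define recursively
$$\Gamma_r:=R_r'/\langle f'\rangle,\qquad r=1,\dots,M-1. \tag{17}$$
Each $\Gamma_r$ is then a residual form of order $r$, and every $R_r$ vanishes identically. By Lemma 1 and (5), the construction uses only $a,\Pi,q,m,\eta$.

When $Q>0$, the events $\{\hat\rho_q\le\rho\}$ and $\{\mathtt t+\lambda Z\le c_q\}$ coincide. This proves the one-sided bound.

Next, $\|\chi(Q)(c_q-z_q)\|_p=O(\varepsilon+\lambda^2)$ for all $p$. Hence $c_{\alpha/2}<c_{1-\alpha/2}$ outside a negligible event. Since $Z$ has no atoms, subtracting the two one-sided probabilities proves the two-sided bound.

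Finally, $\|\lambda Z\|_p=O(\varepsilon^{1-\zeta})$, and Appendix B.3 shows that $\mathtt t_q^*-z_q=O(\varepsilon^{1-\zeta})$ outside a negligible event, for any basis. Thus $|c_q-\lambda Z-\mathtt t_q^*|\le\varepsilon^{1-2\zeta}=h^{1/2-2\eta}$ outside a negligible event. ∎

### C.2 Proof of Corollary 1

Choose coordinates in which $\Phi^\top\Phi=I$. Deleting the rows in $J$ changes this matrix by at most $|J|h=o(1)$ in operator norm. The reduced design therefore has full rank and leverage at most $2h$, and Theorem 2 applies to it.

The Erdős–Turán inequality [12, Chapter 2], extended from empirical measures to arbitrary laws by approximation, states that for every integer $N\ge1$,
$$\sup_{0\le x\le1}|\Pr(U\le x)-x|\le C\Big(\frac1N+\sum_{n=1}^N\frac{|\mathbb Ee^{2\pi\mathrm inU}|}n\Big).$$
Take $N=\lfloor2^{\ell/2}\rfloor$. For small $h$ and each $n\le N$, one of the multipliers $s$ satisfies $1/2\le2\pi nsb\le1$. Applying (15) to the $\ell$ episodes with that multiplier gives
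$$|\mathbb Ee^{2\pi\mathrm inU}|\le e^{-\ell v_0/(12b^2)}.$$
The distribution function of $Z$ is therefore uniformly within a negligible amount of $\mathcal N$.

The variable $Z$ is independent of the remaining episodes. Given those episodes, each coverage event says that $Z$ lies in an interval. Its probability thus changes negligibly if $Z$ is replaced by an exact standard normal variable. This proves the coverage bounds.

For the last claim, pad the reduced forecast weights with zeros. They differ from $\tilde a$ by $O(\sqrt{|J|h})\,|\tilde a|$ in Euclidean norm, so the two forecasts differ by $o_P(\hat s)$. By (3), applied to each design, the ratio of the two standard errors tends to one in probability. Both $c_q-\lambda Z$ and $\mathtt t^*_q$ tend to $z_q$ in probability, so the endpoints differ by $o_P(\hat s)$. ∎
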